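# High-dimensional Efficient Estimation of Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that correct for label noise need the noise rates, which must usually be estimated from the noisy sample itself. We determine exactly how well this can be done when the dimension $p$ is proportional to the sample size $n$, so that the class means cannot be estimated consistently. We treat Gaussian mixtures with any number of classes and unknown means, proportions and noise matrix, and more generally smooth models with a hidden low-dimensional signal. For all but countably many limits of $p/n$, the likelihood integrated over the signal directions is locally asymptotically normal, with an explicit Fisher information. This gives the exact local minimax risk for the noise matrix, an estimator attaining it, and confidence regions. The information differs from that of the low-dimensional channel which describes prediction, and the additional term can be as large as the first. In the binary model of El Firdoussi and Seddik, the result holds for every limit of $p/n$.

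## 1 Introduction

Classical efficiency theory says how accurately a parameter can be estimated in the presence of a nuisance, typically when the nuisance is itself consistently estimable. That condition fails when the dimension is comparable to the sample size. In this regime, limiting prediction errors are known for many models. Much less is known about the best variance with which a fixed parameter can be estimated.

Label noise raises exactly this question. The loss correction of Natarajan et al. (2018) takes the flip probabilities as input. El Firdoussi & Seddik (2024) showed that it is suboptimal in high dimension, and derived a better correction that is tuned by the flip probabilities and the class proportions alone. To obtain the flip probabilities, they proposed a moment estimator based on leave-one-out predictions. It takes the signal-to-noise ratio (SNR) and the proportions as known, and is supported by simulation. The best possible accuracy, and the cost of not knowing these quantities, were left open.

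We answer both questions, with exact constants and for any number of classes. The noise matrix can be estimated at rate $n^{-1/2}$ however large the limit of $p/n$ is. The optimal covariance is the inverse of an explicit matrix $\mathcal I$, which is a sum of two terms. The first is what low-dimensional reasoning suggests: the Fisher information of the Bayes-optimal projection of one fresh sample, together with its noisy label. The second arises because that projection is learned from the same data.

Section 2 discusses related work, and Section 3 gives the setting and background. Section 4 states the main results, Section 5 works out examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related work

*Estimating noise rates.* Scott et al. (2013) identify the rates through mutual irreducibility, and Patrini et al. (2017) through examples whose class is certain. Song et al. (2020) study inference from noisy labels in fixed dimension and under sparsity. Zhang et al. (2026) use empirical likelihood for multi-class problems.

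*First-order asymptotics.* Bayes risks are known for semi-supervised mixtures (Lelarge & Miolane, 2019), uncertain labels (Léger & Couillet, 2024) and generalized linear models (Barbier et al., 2019). Aubin et al. (2018) and Chen et al. (2022) treat several signal directions. These works determine the log-likelihood up to $o(n)$, whereas efficiency depends on its local increments up to $o(1)$. Our Proposition B.1 is a first-order result of this type. It is only a tool, and its proof follows the Hamilton–Jacobi approach of Mourrat (2020) and Chen et al. (2022).

*Fixed parameters in high dimension.* Kong & Valiant (2018) and Sur & Candès (2019) estimate signal strength, and Chen et al. (2024) construct $\sqrt n$-consistent moment estimators in generalized linear models. The closest results to ours concern jointly Gaussian data, where the likelihood has a spectral expression. Dicker & Erdogdu (2016) analyze a random-effects likelihood in linear regression, and Dharmawansa et al. (2014) prove local asymptotic normality for supercritical spikes. We know of no sharp efficiency bound in the proportional regime for mixtures with noisy labels or for logistic regression.

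*Techniques.* We use the missing-information principle (Louis, 1982). Le Cam & Yang (1988) studied when local asymptotic normality survives a loss of information. Here the missing variable couples all observations. We handle it by the cavity method (Talagrand, 2011; El Alaoui et al., 2017), combined with a Stein identity in the spirit of Chatterjee (2010). Controlling posterior correlations by adding observations is an idea of Montanari (2008) and Reeves & Pfister (2019).

## 3 Problem setting and Background

### 3.1 Classification with noisy labels

We observe $n$ independent copies of $(x,\tilde y)\in\mathbb R^p\times[k]$, where
$$\mathbb P(y=a)=\pi_a,\qquad x\mid y=a\sim\mathcal N(\mu_a,I_p),\qquad \mathbb P(\tilde y=c\mid x,y=a)=T_{ac}.$$
Write $\mu_a=\Theta u_a$, where the $u_a$ span $\mathbb R^r$ and $\Theta\in\mathbb R^{p\times r}$ is a *frame*, meaning $\Theta^\top\Theta=I_r$. Let $P_0$, with expectation $\mathbb E_0$, be the law of a standard Gaussian vector and an independent uniform label. The density of one sample with respect to $P_0$ has the form
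$$L_\vartheta(\Theta^\top x,c),\tag{1}$$
with $L_\vartheta(z,c)=k\sum_a\pi_aT_{ac}\exp(u_a^\top z-|u_a|^2/2)$. The parameter $\vartheta$ ranges over an open subset of $\mathbb R^d$, and $\Theta$ is the nuisance.

**Definition 3.1 (Mixture family).** A mixture family is a smooth map $\vartheta\mapsto(\pi,T,u_1,\dots,u_k)$ such that:

- all $\pi_a$ and $T_{ac}$ are positive, and the $u_a$ are distinct and span $\mathbb R^r$;
- $T$ is invertible, and every nontrivial permutation of its rows lowers its trace;
- the map $\vartheta\mapsto(\pi,T,(u_a^\top u_b)_{a,b})$ is an embedding.

For two classes with flip probabilities $\varepsilon_\pm$, the second condition is $\varepsilon_++\varepsilon_-<1$.

**Remark 3.2 (On the data model).** Our theorems apply to a general density $L_\vartheta$ in (1). This includes logistic and softmax regression with Gaussian features, with or without label noise, and noise rates that depend smoothly on $\Theta^\top x$.

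**Integrated likelihood.** Put $z=\Theta^\top x$, $\ell=\log L_\vartheta$ and $s=\nabla_\vartheta\ell$. With $d\theta$ the uniform law on frames, define
$$\mathcal Z_n(\vartheta)=\int\prod_{i=1}^nL_\vartheta(\theta^\top x_i,\tilde y_i)\,d\theta,\qquad \hat S_n(\vartheta)=\nabla_\vartheta\log\mathcal Z_n(\vartheta).$$
Thus $\hat S_n$ is the posterior mean of $S_n(\theta)=\sum_is(\theta^\top x_i,\tilde y_i)$. Let $P_{\vartheta,\Theta}$ be the law of the sample, and $P_\vartheta$ its average over a uniform $\Theta$. Rotation-invariant statistics, such as $\mathcal Z_n$, have the same law under $P_\vartheta$ and under every $P_{\vartheta,\Theta}$.

### 3.2 Background

For matrices we write $A\cdot B=\operatorname{Tr}A^\top B$ and $|A|^2=A\cdot A$. An unsubscripted $\nabla$ never refers to $\vartheta$.

**Definition 3.3 (Effective channel).** For $0\preceq Q\preceq I_r$, let $V=I_r-Q$ and $\omega=Qz+(QV)^{1/2}\xi$, where $\xi\sim\mathcal N(0,I_r)$ is independent of $(z,\tilde y)$. Put
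$$Z(\omega,c)=\mathbb E_\xi L(\omega+V^{1/2}\xi,c),\qquad f=\nabla\log Z,\qquad H=\nabla^2\log Z.$$
For a function $g(z,c)$, its conditional mean given $(\omega,\tilde y)$ is
$$\bar g(\omega,c)=\mathbb E_\xi(gL)(\omega+V^{1/2}\xi,c)/Z(\omega,c).$$
Expectation in this channel is denoted $\mathbb E_Q$, and $\Psi(Q)=\mathbb E_Q\log Z$.

We use the following classical theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5). A *loss* is a bounded continuous function $\mathcal W\ge0$ with symmetric convex sublevel sets.

**Lemma 3.4 (Hájek–Le Cam).** Suppose that, for each $v$, the log-likelihood ratio of $\vartheta+v/\sqrt n$ to $\vartheta$ is $v^\top\Delta_n-\frac12v^\top\mathcal Iv+o_P(1)$, where $\Delta_n\xrightarrow{\mathcal D}\mathcal N(0,\mathcal I)$ and $\mathcal I\succ0$. Then every sequence of estimators $\check\vartheta$ satisfies
$$\lim_{b\to\infty}\liminf_n\sup_{|\vartheta'-\vartheta|\le b/\sqrt n}\mathbb E_{\vartheta'}\mathcal W(\sqrt n(\check\vartheta-\vartheta'))\ge\mathbb E\,\mathcal W(\mathcal N(0,\mathcal I^{-1})).$$

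## 4 Main Results

### 4.1 Asymptotic behavior of the integrated likelihood

**Assumption 4.1 (Growth rates and regularity).** The integers $k,r,d$ are fixed, and:

1. $p/n\to\eta\in(0,\infty)$.
2. $\ell$ is smooth in $(\vartheta,z)$. Locally uniformly in $\vartheta$, $\nabla_z\ell$ is bounded and all partial derivatives of $\ell$ grow at most polynomially in $z$.
3. At the true $\vartheta$, the vectors $m_c=\mathbb E[z\mid\tilde y=c]$ span $\mathbb R^r$.
4. At the true $\vartheta$, the function $\Phi(Q)=\Psi(Q)+\frac\eta2(\operatorname{Tr}Q+\log\det(I-Q))$ has a unique maximizer $Q_*$.

Every mixture family satisfies 2 and 3. Given these, condition 4 holds for all but countably many $\eta$ (Proposition B.1).

At $Q=Q_*$, define a matrix $B_g$ and a symmetric bilinear form $\mathcal H$ on $\mathbb R^{r\times r}$ by
$$B_g=\mathbb E_Q[\nabla\bar g\,f^\top],$$
$$\mathcal H(D,A)=\eta\operatorname{Tr}(V^{-1}DV^{-1}A)-\mathbb E_Q\operatorname{Tr}(HDHA)+\mathbb E_Q[f^\top D^\top(H+V^{-1})Af].$$
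We identify $\mathcal H$ with the operator satisfying $\mathcal H(D,A)=\mathcal HD\cdot A$. The information matrix is
$$\boxed{\ \mathcal I_{ab}=\mathbb E_{Q_*}[\bar s_a\bar s_b]+B_{s_a}\cdot\mathcal H^{-1}B_{s_b}\ }\qquad a,b\in[d].\tag{2}$$
For antisymmetric $\Omega$, let $s_\Omega=\nabla\ell^\top\Omega z$. This is the score of a rotation of $z$, which can be absorbed into $\Theta$.

**Theorem 4.2 (Local asymptotic normality).** Under Assumption 4.1, $\mathcal H$ is invertible. Under $P_\vartheta$,
$$\Delta_n:=\hat S_n(\vartheta)/\sqrt n\xrightarrow{\mathcal D}\mathcal N(0,\mathcal I),$$
and whenever $\sqrt n(\vartheta_n-\vartheta)\to v$,
$$\log\frac{\mathcal Z_n(\vartheta_n)}{\mathcal Z_n(\vartheta)}=v^\top\Delta_n-\tfrac12v^\top\mathcal Iv+o_P(1),\qquad \frac{\hat S_n(\vartheta_n)}{\sqrt n}=\Delta_n-\mathcal Iv+o_P(1).\tag{3}$$
Moreover, $v^\top\mathcal Iv>0$ unless $v^\top s=s_\Omega$ for some antisymmetric $\Omega$.

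The last statement says that high dimension never destroys all information about a parameter. The only null directions are those already unidentifiable in fixed dimension.

### 4.2 Estimation of label noise probabilities

A *pilot* is a rotation-invariant, $\sqrt n$-consistent estimator $\tilde\vartheta$, rounded to the grid $n^{-1/2}\mathbb Z^d$. Define
$$\hat\vartheta=\tilde\vartheta+\frac1n\,\mathcal I(\tilde\vartheta)^{-1}\hat S_n(\tilde\vartheta),\tag{4}$$
where $\mathcal I(\tilde\vartheta)$ is computed from any maximizer of $\Phi$ at $\tilde\vartheta$.

**Theorem 4.3 (Exact minimax risk).** Consider a mixture family under Assumption 4.1. Then $\mathcal I\succ0$, a pilot exists, and the following hold for every loss $\mathcal W$.

(a) Every sequence of estimators $\check\vartheta$ satisfies
$$\lim_{b\to\infty}\liminf_n\sup_{|\vartheta'-\vartheta|\le b/\sqrt n}\ \sup_\Theta\ \mathbb E_{\vartheta',\Theta}\mathcal W(\sqrt n(\check\vartheta-\vartheta'))\ \ge\ \mathbb E\,\mathcal W(\mathcal N(0,\mathcal I^{-1})).$$

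(b) The estimator (4) attains equality. Indeed, $\sqrt n(\hat\vartheta-\vartheta')\xrightarrow{\mathcal D}\mathcal N(0,\mathcal I^{-1})$ under $P_{\vartheta',\Theta}$, uniformly over all frames $\Theta$ and all $|\vartheta'-\vartheta|\le b/\sqrt n$.

For a general model (1) under Assumption 4.1, part (a) holds whenever $\mathcal I\succ0$, and part (b) holds if a pilot also exists.

Thus the optimal covariance for the noise matrix is the corresponding block of $\mathcal I^{-1}/n$. No clean labels, anchor points, or knowledge of the SNR or proportions are needed. Since $n(\hat\vartheta-\vartheta)^\top\mathcal I(\hat\vartheta)(\hat\vartheta-\vartheta)\xrightarrow{\mathcal D}\chi^2_d$, we also obtain confidence regions with asymptotically exact coverage.

## 5 Worked examples

**Corollary 5.1 (Binary model).** Let $x\mid y\sim\mathcal N(y\mu,I_p)$ with $y=\pm1$ and $\mathbb P(y=1)=\pi_2=1-\pi_1\in(0,1)$. Let $b=\|\mu\|>0$, and let the flip probabilities satisfy $\varepsilon_\pm>0$ and $\varepsilon_++\varepsilon_-<1$. Theorems 4.2 and 4.3 hold for $\vartheta=(\varepsilon_+,\varepsilon_-,\pi_2,b)$ at every $\eta$.

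Explicitly, let $\omega\mid y\sim\mathcal N(yqb,q)$ and $\tau=\mathbb E[y\mid\omega,\tilde y]$, where $q\in(0,1)$ is the unique solution of $b^2\mathbb E\tau^2=\eta q/(1-q)$. Then
$$\mathcal I=\mathbb E[\bar s\bar s^\top]+\frac{b^2\,\mathbb E[\tau\,\partial_\omega\bar s]\;\mathbb E[\tau\,\partial_\omega\bar s]^\top}{\eta\frac{1+q}{(1-q)^2}-b^4\,\mathbb E[(1-\tau^2)(1-2\tau^2)]},$$
where $\partial_\omega\tau=b(1-\tau^2)$ and
$$\bar s_{\varepsilon_\pm}=\frac{1\pm\tau}2\cdot\frac{\mathbf 1\{\tilde y=\mp1\}-\varepsilon_\pm}{\varepsilon_\pm(1-\varepsilon_\pm)},\qquad \bar s_{\pi_2}=\frac{(1+\tau)/2-\pi_2}{\pi_1\pi_2},\qquad \bar s_b=\omega\tau-bq.$$

**Remark 5.2 (On knowing the SNR).** Take the submodel with balanced classes and a common flip probability $\varepsilon$. As $\eta\to\infty$, the optimal limiting variance of $\sqrt n(\hat\varepsilon-\varepsilon)$ is equivalent to
$$\frac{\eta}{8(1-2\varepsilon)^2\|\mu\|^4}\ \text{ if }\|\mu\|\text{ is known},\qquad \frac{\eta^2}{8(1-2\varepsilon)^2\|\mu\|^8}\ \text{ if it is not}.$$
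Knowing the SNR therefore changes the order in $\eta$. In the first case the two terms of (2) are asymptotically equal, so the effective channel accounts for only half of the information.

**Two checks.** With clean labels and only $b$ unknown, (2) gives $2b^2/(2b^2+\eta)$. This is the inverse asymptotic variance of $(|n^{-1}\sum_iy_ix_i|^2-p/n)^{1/2}$. The spiked model $z\sim\mathcal N(0,1+\beta)$ with $\beta>\sqrt\eta$ lies outside Assumption 4.1. There (2) still evaluates to $(1-\eta/\beta^2)/(2(1+\beta)^2)$, which matches the central limit theorem for the top eigenvalue (Paul, 2007).

## 6 Conclusion & future directions

Label noise rates admit a sharp efficiency theory when the dimension is proportional to the sample size. The efficient information is (2), and one Newton step on the integrated likelihood attains it.

The estimator (4) requires a posterior average, and we do not prove that it can be computed in polynomial time. We also leave open the exceptional ratios $\eta$ at which $\Phi$ has several maximizers, and the case of an unknown feature covariance.

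## References

- B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová. The committee machine. *NeurIPS*, 2018.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
- S. Chatterjee. Spin glasses and Stein's method. *Probab. Theory Relat. Fields*, 2010.
- H.-B. Chen, J.-C. Mourrat, J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue*, 2022.
- X. Chen, L. Liu, R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint, 2024.
- P. Dharmawansa, I. Johnstone, A. Onatski. Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. Preprint, 2014.
- L. Dicker, M. Erdogdu. Maximum likelihood for variance estimation in high-dimensional linear models. *AISTATS*, 2016.
- A. El Alaoui, F. Krzakala, M. Jordan. Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model. Preprint, 2017.
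- A. El Firdoussi, M. E. A. Seddik. High-dimensional learning with noisy labels. arXiv:2405.14088, 2024.
- T. Kailath. A general likelihood-ratio formula for random signals in Gaussian noise. *IEEE Trans. Inf. Theory*, 1969.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.
- L. Le Cam, G. Yang. On the preservation of local asymptotic normality under information loss. *Ann. Statist.*, 1988.
- V. Léger, R. Couillet. Asymptotic Bayes risk of semi-supervised learning with uncertain labeling. arXiv:2403.17767, 2024.
- M. Lelarge, L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. *CAMSAP*, 2019.
- T. Louis. Finding the observed information matrix when using the EM algorithm. *JRSS B*, 1982.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- J.-C. Mourrat. Hamilton–Jacobi equations for finite-rank matrix inference. *Ann. Appl. Probab.*, 2020.
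- N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Cost-sensitive learning with noisy labels. *JMLR*, 2018.
- G. Patrini, A. Rozza, A. Menon, R. Nock, L. Qu. Making deep neural networks robust to label noise. *CVPR*, 2017.
- D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 2007.
- G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.
- G. Reeves, H. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.
- C. Scott, G. Blanchard, G. Handy. Classification with asymmetric label noise. *COLT*, 2013.
- H. Song, R. Dai, G. Raskutti, R. Barber. Convex and non-convex approaches for statistical inference with class-conditional noisy labels. *JMLR*, 2020.
- M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer, 2011.
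- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Q. Zhang, Q. Tian, P. Li. Neyman-Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623, 2026.

# Appendix

Section A collects useful lemmas, and Section B identifies the effective channel. Section C contains the main step, a central limit theorem for $S_n(\theta)$ under the posterior. Section D proves the theorems, and Section E treats the examples.

**Notation.** The true $\vartheta$ is fixed and $\Theta$ is uniform. Let $\mathcal F_j$ be generated by the first $j$ samples. We write $\langle\cdot\rangle_j$ for the posterior mean and $\langle\cdot\,;\cdot\rangle_j$ for the posterior covariance. A posterior draw $\theta$ has the same joint law with the data as $\Theta$. Put
$$M_j=\langle\theta\rangle_j,\qquad Q_j=M_j^\top M_j,\qquad A_j(\theta)=M_j^\top(\theta-M_j),$$
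and let $\kappa_j$ be the Frobenius norm of the $pr\times pr$ posterior covariance matrix of $\theta$. Constants in $\lesssim$ do not depend on $n$ or $p$.

Let $\mathcal P$ be the class of smooth functions $g(z,c)$ whose derivatives of all orders grow at most polynomially. We have $L(\omega+\zeta,c)/Z(\omega,c)\le Ce^{C|\zeta|}$ and $\nabla\bar g=\overline{\nabla g+g\nabla\ell}-\bar gf$. Hence $g\in\mathcal P$ implies $\bar g\in\mathcal P$, uniformly in $Q$.

## A Useful lemmas

**Lemma A.1 (Channel identities).** Let $\zeta=z-\omega$. For $g\in\mathcal P$ and a vector field $\phi(\omega,c)$ with entries in $\mathcal P$,
$$\overline{\nabla\ell}=f,\quad \bar z=\omega+Vf,\quad \overline{z\nabla\ell^\top}=\bar zf^\top+VH,\quad \overline{\zeta(g-\bar g)}=V\nabla\bar g,\tag{5}$$
$$\mathbb E_Q[\omega^\top\phi]=\mathbb E_Q[\operatorname{Tr}(Q\nabla\phi)+f^\top Q\phi],\tag{6}$$
$$\nabla\Psi=\tfrac12\mathbb E_Q[ff^\top],\qquad \nabla^2\Psi[D,D']=\tfrac12\mathbb E_Q\operatorname{Tr}(HDHD').\tag{7}$$
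The matrix $\nabla\Psi$ is positive definite and nondecreasing for $\preceq$. Every maximizer of $\Phi$ satisfies $0\prec Q\prec I$ and
$$\mathbb E_Q[ff^\top]=\eta QV^{-1}.\tag{8}$$

*Proof.* The triple $(\omega,\zeta,\tilde y)$ has density $L(\omega+\zeta,c)$ with respect to $\mathcal N(0,Q)\otimes\mathcal N(0,V)\otimes\mathrm{Unif}$. We write $\mathbb E_0$ for this reference law too. Gaussian integration by parts in $\zeta$ gives (5), and in $\omega$ gives (6).

Along $Q+tD$ we have $\partial_tZ=-\frac12D\cdot\nabla^2Z$. With $W=(Z,\nabla Z)$, it follows that
$$\partial_t\mathbb E_0\varphi(W)=\tfrac12\sum_{a,b}D_{ab}\,\mathbb E_0\varphi''(W)[\partial_aW,\partial_bW].$$
Taking $\varphi=Z\log Z$ and $\varphi=(v^\top\nabla Z)^2/Z$ gives (7).

Since $HDH\succeq0$ for $D\succeq0$, the gradient is nondecreasing. Also $\nabla\Psi(0)=\frac12\mathbb E[m_{\tilde y}m_{\tilde y}^\top]\succ0$. Finally, $2\nabla\Phi=\mathbb E_Q[ff^\top]-\eta QV^{-1}$ is positive on $\ker Q$, and $\Phi\to-\infty$ as $\det V\to0$. So maximizers are interior critical points. ∎

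At $Q_*$, equation (8) gives the equivalent expression
$$\mathcal H(D,A)=\eta\operatorname{Tr}\big(V^{-1}(D+QD^\top)V^{-1}A\big)-\mathbb E_Q[\operatorname{Tr}(DHAH)-f^\top D^\top HAf].\tag{9}$$

We need one more identity. Suppose that $QK^\top+P$ is antisymmetric, and let $h=f^\top K\bar z+\operatorname{Tr}(PH)$. Then
$$\mathbb E_Q[\nabla h^\top Af]=\mathbb E_Q[\operatorname{Tr}(QK^\top HAH)+f^\top(K^\top+KV)HAf+f^\top KAf].\tag{10}$$
To see this, put $e=Af$. The derivative of $h$ along $e$ is
$$\omega^\top K^\top He+f^\top Ke+f^\top(KV+VK^\top)He+\operatorname{Tr}(P\partial_eH).$$
By (6), the first term has the same mean as $\operatorname{Tr}(QK^\top\partial_eH)+\operatorname{Tr}(QK^\top HAH)+f^\top QK^\top He$. The third derivatives cancel because $\partial_eH$ is symmetric.

**Lemma A.2 (Nondegeneracy).** The operator $\mathcal H$ is invertible. For $g\in\mathcal P$,
$$\mathbb E_{Q_*}\bar g^2+B_g\cdot\mathcal H^{-1}B_g\ \ge\ \min_{\Omega^\top=-\Omega}\mathbb E_{Q_*}(\bar g-\bar s_\Omega)^2,$$
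and the right side vanishes only if $g=s_\Omega$ for some $\Omega$.

*Proof.* Work at $Q=Q_*$. For symmetric $D\ne0$, the first two terms in the definition of $\mathcal H(D,D)$ sum to $-2\nabla^2\Phi[D,D]\ge0$. The third is positive, because $V(H+V^{-1})V=\operatorname{Cov}(z\mid\omega,\tilde y)\succ0$ and $\mathbb E_Q[ff^\top]\succ0$. So $\mathcal H$ is positive definite on symmetric matrices.

By (5),
$$\bar s_\Omega=f^\top\Omega\bar z+\operatorname{Tr}(\Omega VH)=f^\top\Omega\omega+f^\top Q\Omega f+\operatorname{Tr}(Q\Omega H).$$
Apply (10) with $K=\Omega$ and $P=\Omega V$, and compare with (9). This gives $B_{s_\Omega}=\mathcal H(Q\Omega)$. Next, (6) with $\phi=\bar g\,\Omega f$ gives $B_g\cdot Q\Omega=-\mathbb E_Q[\bar g\bar s_\Omega]$. Therefore
$$\mathcal H(Q\Omega,Q\Omega)=-\mathbb E_Q\bar s_\Omega^2.$$

The map $g\mapsto\bar g$ is injective, since $\bar gZ$ is a Gaussian convolution of $gL$ and $\omega$ has full support. If $s_\Omega=0$, then $L$ is invariant under $e^{t\Omega}$. In that case $\Omega m_c=0$ for all $c$, so $\Omega=0$. Thus $\mathcal H$ is negative definite on the space $\{Q\Omega\}$.

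The dimensions of these two subspaces sum to $r^2$. Hence $\mathcal H$ is invertible, and it is positive definite on the $\mathcal H$-orthogonal complement of $\{Q\Omega\}$. Dropping the contribution of that complement gives
$$B_g\cdot\mathcal H^{-1}B_g\ge\min_\Omega\{2B_g\cdot Q\Omega-\mathcal H(Q\Omega,Q\Omega)\}=\min_\Omega\mathbb E_Q[\bar s_\Omega^2-2\bar g\bar s_\Omega].\qquad∎$$

**Lemma A.3 (Coefficients of the Stein identity).** Let $s\in\mathcal P$ be scalar. For $U\in\mathbb R^{r\times r}$, put $Y_U=U^\top\bar z-QUz$ and $G_U=\nabla\ell^\top Y_U$, and let $\bar G_U$ be the conditional mean of $G_U$ given $(\omega,\tilde y)$. Define
$$\mathcal R_Q(U)=\mathbb E_Q[G_U(s-\bar s)+\nabla s^\top Y_U],$$
$$\mathcal M_Q(U)\cdot A=\mathbb E_Q\big[\operatorname{Tr}(U^\top VHA(H+ff^\top))-\nabla\bar G_U^\top Af\big]-\eta\,U\cdot A.$$
At $Q_*$ there is a linear bijection $U\mapsto D$ such that $\mathcal R_Q(U)=B_s\cdot D$ and $\mathcal M_Q(U)=-\mathcal HD$.

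*Proof.* Set $K=U^\top-QU$ and $D=U^\top V-QK^\top$. Expanding gives
$$D+QD^\top=(U^\top-Q^2U)V,\qquad U^\top V-K^\top-KV=-D^\top.\tag{11}$$
If $D=0$, then $U^\top=Q^2U$, so $U=0$ because $Q\prec I$.

By (5), $\bar G_U=f^\top K\bar z-\operatorname{Tr}(QUVH)$. The matrix $QK^\top-QUV=Q(U-U^\top)Q$ is antisymmetric. So (10), (8) and the second identity in (11) yield
$$\mathcal M_Q(U)\cdot A=\mathbb E_Q[\operatorname{Tr}(DHAH)-f^\top D^\top HAf]-\eta\operatorname{Tr}\big(V^{-1}(U^\top-Q^2U)A\big).$$
This equals $-\mathcal H(D,A)$ by (9) and the first identity in (11).

Integration by parts in $\zeta$ gives $\mathcal R_Q(U)=\mathbb E_Q[(s-\bar s)Y_U^\top V^{-1}\zeta]$. Let $e=\omega-Qz$, which is $\mathcal N(0,QV)$ and independent of $(z,\tilde y)$. Since $Vz=\zeta+e$ and $U^\top Q-QU$ is antisymmetric,
$$Y_U^\top V^{-1}\zeta=f^\top VUV^{-1}\zeta+e^\top V^{-1}K^\top V^{-1}\zeta.$$
By (5), the first term contributes $B_s\cdot U^\top V$. For the second, integrate by parts in $e$ at fixed $z$. Differentiating $\zeta$ gives a multiple of $\mathbb E_Q(s-\bar s)=0$. Differentiating $\bar s$ gives $-B_s\cdot QK^\top$. ∎

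**Lemma A.4 (A fresh sample).** Let $g\in\mathcal P$ and $|\psi(\theta)|\le1$, with $\psi$ determined by $\mathcal F_j$. Evaluate $gL$ at $(\theta^\top x,c)$, and evaluate $\bar gZ$ at $(M_j^\top x,c)$ with $Q=Q_j$. Then
$$\mathbb E_0|\langle gL\rangle_j-\bar gZ|^2\lesssim\kappa_j^2,\qquad \mathbb E_0|\langle gL;\psi\rangle_j|^2\lesssim\kappa_j.$$

*Proof.* Drop the index $j$. Let $\Gamma(R)=\mathbb E[(gL)(z,c)(gL)(z',c)]$, where $c$ is uniform and $z,z'$ are jointly Gaussian, each standard, with $\mathbb E zz'^\top=R$. Differentiating in $R$ puts derivatives on $gL$. So $\Gamma$ is smooth on the operator-norm unit ball, and we extend it to all matrices with four bounded derivatives.

For independent posterior draws $\theta,\theta'$, write $\theta^\top\theta'=Q+A^\top+A'+W$, where $A=A(\theta)$, $A'=A(\theta')$ and $W=(\theta-M)^\top(\theta'-M)$. We have $\langle|A|^2\rangle\lesssim\kappa$ and $\langle|W|^2\rangle\lesssim\kappa^2$. The first quantity equals
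$$\langle\Gamma(Q+A^\top+A'+W)-\Gamma(Q+A^\top)-\Gamma(Q+A')+\Gamma(Q)\rangle.$$
Expand to first order in $W$, with remainder $O(\kappa^2)$.

The term without $W$ is a mixed difference in two independent centered shifts. A second-order expansion in each bounds it by $C\langle|A|^2\rangle^2\lesssim\kappa^2$. In the linear term, $W$ has mean zero given either draw. We may therefore replace $\nabla\Gamma(Q+A^\top+A')$ by its mixed difference, which gives $O(\langle|A||A'||W|\rangle)=O(\kappa^2)$.

The second quantity is $\langle\Gamma(\theta^\top\theta')\tilde\psi(\theta)\tilde\psi(\theta')^*\rangle$, where $\tilde\psi=\psi-\langle\psi\rangle$. In the expansion of $\Gamma$ at $Q$, terms depending on at most one draw contribute nothing. The rest is $O(|W|+|A|^2+|A'|^2)$. ∎

**Lemma A.5 (Good sample sizes).** We have $\sum_j\mathbb E\kappa_j^2\lesssim1$. Further, let $N=\lceil n/\log n\rceil$, and let $\chi$ be $\mathcal F_n$-measurable with $|\chi|\le1$. For $j\ge n$, let $\chi_j$ be its average over permutations of the first $j$ samples. Then some $j\in(n,n+2N]$ satisfies
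$$\mathbb E\Big[\kappa_{j-1}^2+\kappa_j^2+|M_j-M_{j-1}|^2+|\chi_j-\chi_{j-1}|^2+\tfrac1n|\hat S_j-\hat S_{j-1}|^2\Big]\lesssim N^{-1},$$
$$\mathbb E|A_{j-1}(\Theta)|^2\lesssim N^{-5/8}.$$

*Proof.* By Assumption 4.1(3), there is a function $b:[k]\to\mathbb R^r$ with $\mathbb E[z\,b(\tilde y)^\top]=I$. Given $(\Theta,\mathcal F_j)$, the matrix $G=x_{j+1}b(\tilde y_{j+1})^\top$ has mean $\Theta$ and satisfies $\mathbb E(G\cdot D)^2\lesssim|D|^2$. For a scalar function $Y(\theta)$ determined by $\mathcal F_j$,
$$\langle Y;\theta\rangle_j=\mathbb E[(\langle Y\rangle_{j+1}-\langle Y\rangle_j)G\mid\mathcal F_j].$$
By Cauchy–Schwarz,
$$|\langle Y;\theta\rangle_j|^2\lesssim\mathbb E[(\langle Y\rangle_{j+1}-\langle Y\rangle_j)^2\mid\mathcal F_j].\tag{12}$$
Summing over the entries $Y$ of $\theta$ gives $\mathbb E\kappa_j^2\lesssim\mathbb E|M_{j+1}-M_j|^2$. This is summable because $M_j$ is a bounded martingale.

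Also $\chi_j$ is a bounded reverse martingale, and $\hat S_j$ is a martingale with $\mathbb E|\hat S_j|^2\lesssim j$. Hence all five terms in the first bound have bounded sums over the window.

Let $m=\lceil N^{3/4}\rceil$. Choose $j-1=i+i'$, with $i$ uniform on $[n,n+N)$ and $i'$ independent and uniform on $[0,m)$. The first bound then holds on average. For the second, split $M_{j-1}=M_i+(M_{j-1}-M_i)$ and apply (12) to the entries of $M_i^\top\theta$:
$$\mathbb E|A_{j-1}|^2\lesssim\big(\mathbb E|M_i^\top(M_j-M_{j-1})|^2\big)^{1/2}+\mathbb E\big[|M_{j-1}-M_i|^2\kappa_{j-1}\big].$$
Summed over $i'$, the expectation under the root is at most $\mathbb E|A_i|^2\lesssim\mathbb E\kappa_i$. So the first term averages to $O((m\sqrt N)^{-1/2})$. Since $|M_j|\le\sqrt r$, Cauchy–Schwarz bounds the average of the second by $O(\sqrt{m/N}\,N^{-1/2})$. Both are $O(N^{-5/8})$. Markov's inequality gives one $j$ satisfying both bounds. ∎

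## B Identification of the effective channel

**Proposition B.1.** Under conditions 2 and 3 of Assumption 4.1, condition 4 holds for all but countably many $\eta$. When it holds, $Q_j\to Q_*$ in probability along any sequence with $p/j\to\eta$ and $\mathbb E\kappa_j\to0$.

*Proof.* For $h\succeq0$, add the observation $\sqrt p\,\Theta h^{1/2}+\Xi$, where $\Xi$ is a standard Gaussian matrix. Lemma A.4 and the bound $\sum_j\mathbb E\kappa_j^2\lesssim1$ remain valid. Let $\mathcal Z_j(h)$ be the likelihood ratio of all observations against pure noise. Put
$$F_p(\alpha,h)=p^{-1}\mathbb E\log\mathcal Z_{\lfloor\alpha p\rfloor}(h),\qquad F^*(\alpha,h)=\max_{0\preceq Q\prec I}\{\alpha\Psi(Q)+\tfrac12h\cdot Q+\mathsf e(Q)\},$$
where $\mathsf e(Q)=\frac12(\operatorname{Tr}Q+\log\det(I-Q))$.

The function $F_p$ is convex in $h$, with gradient $\frac12\mathbb EQ_j(h)$, and this gradient is nondecreasing for $\preceq$ (Reeves et al., 2018). The increment of $\mathbb E\log\mathcal Z_j$ in $j$ is $\mathbb E\,\mathbb E_0[\langle L\rangle_j\log\langle L\rangle_j]$. By Jensen's inequality it is nondecreasing in $j$ and lies in $[0,\Psi(I)]$. By Lemma A.4 it equals $\mathbb E\Psi(Q_j(h))+o(1)$ when $\mathbb E\kappa_j\to0$.

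Let $F$ be a subsequential limit of $F_p$. It is Lipschitz, and convex in each of $\alpha$ and $h$. Couple $\Theta$ with a Gaussian matrix of which it is the polar factor. This shows that the added observation is within Kullback–Leibler divergence $o(p)$ of the Gaussian law with the same covariance. Hence
$$F(0,h)=\tfrac12(\operatorname{Tr}h-\log\det(I+h))=F^*(0,h).$$

*Step 1: points of differentiability.* Suppose that $\alpha>0$ and that $F(\alpha,\cdot)$ has gradient $Q/2$ at $h\succ0$. We claim that $Q_j(h)\to Q$ in probability when $j/p\to\alpha$, and that $\Psi(Q)$ is a subgradient of $F(\cdot,h)$ at $\alpha$.

The law of $\log\mathcal Z_j(h)$ given $\Theta$ does not depend on $\Theta$. Deleting a sample changes it by $O(1)$ in $L^2$, and it is $O(\sqrt p)$-Lipschitz in $\Xi$. The Efron–Stein and Poincaré inequalities therefore bound its variance by $O(p)$.

Now observe in addition $\sqrt p\,\Theta v\,dt+dB_t$ for $t\le\delta$, with $B$ a Brownian motion. This replaces $h$ by $h+\delta vv^\top$. By the likelihood-ratio formula of Kailath (1969), it adds $\frac p2\int_0^\delta|M(t)v|^2dt+O_{L^2}(\sqrt p)$ to the log-likelihood ratio, where $M(t)$ is the posterior mean. So this integral concentrates. Moreover,
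$$\mathbb E|M(t)-M(0)|^2\le\operatorname{Tr}\mathbb E[Q_j(h+\delta vv^\top)-Q_j(h)],$$
which vanishes as $p\to\infty$ and then $\delta\to0$, by convexity and differentiability. Hence $v^\top Q_j(h)v$ concentrates, which proves the first claim. For the second, choose $j$ with $\mathbb E\kappa_j\to0$ and use the monotone increments.

*Step 2: ordering.* If $h\prec h'$, every subgradient at $h$ is $\preceq$ every subgradient at $h'$. Indeed, $F(\alpha,h+D)-F(\alpha,h)\le F(\alpha,h')-F(\alpha,h'-D)$ for small $D\succeq0$. Thus $F(\alpha,\cdot)$ has a gradient $Q^t/2$ at $h+tI$ for all but countably many $t>0$, and $Q^t$ is nondecreasing in $t$.

*Step 3: $F\ge F^*$.* Let $\bar F(\alpha,h)$ and $\bar Q(\alpha,h)$ be the averages of $F(\alpha,h+tI)$ and $Q^t$ over $t\in[0,\delta]$. By convexity, $\bar Q$ is continuous in $\alpha$.

The average of $\Psi(\bar Q+\lambda(Q^t-\bar Q))$ is nondecreasing in $\lambda\in[0,1]$. Indeed, its derivative is the covariance of two matrix functions that are nondecreasing in $t$. So the average of $\Psi(Q^t)$ is at least $\Psi(\bar Q)$.

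Fix $0\preceq Q\prec I$, and let $\varphi(\alpha)=\min_{h\succeq0}\{\bar F(\alpha,h)-\frac12h\cdot Q\}$. The minimum exists because $F(\alpha,h)\ge F(0,h)$. A minimizer $h$ for $\alpha'$ satisfies $\bar Q(\alpha',h)\succeq Q$. For $0<\alpha<\alpha'$, Step 1 gives
$$\varphi(\alpha')-\varphi(\alpha)\ge\bar F(\alpha',h)-\bar F(\alpha,h)\ge(\alpha'-\alpha)\Psi(\bar Q(\alpha,h)).$$
Hence the Lipschitz function $\varphi$ has derivative at least $\Psi(Q)$ almost everywhere. Since $\varphi(0)\ge\mathsf e(Q)$, letting $\delta\to0$ gives $F\ge F^*$.

*Step 4: $F\le F^*$.* Maximize
$$F(\alpha,h)-F^*(\alpha,h')-|h-h'|^2/\nu-\delta\alpha-\nu(\operatorname{Tr}h-\log\det h)$$
over $\alpha\in[0,\alpha_0]$, $h\succ0$ and symmetric $h'$. The maximum is attained, because $|F-F^*|\le\alpha_0\Psi(I)$ and $F^*$ is Lipschitz. Suppose that it occurs at $\alpha>0$.

The convex function $F(\alpha,\cdot)$ is touched from above at $h$ by a smooth function, so it has a gradient $Q/2$ there. Put $Q'=4(h-h')/\nu$. Optimality shows that $Q\preceq Q'+2\nu I$, and that $Q'/2$ is a subgradient of $F^*(\alpha,\cdot)$ at $h'$. In particular $0\preceq Q'\prec I$. With $h_0=Q'(I-Q')^{-1}$,
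$$F^*(0,h_0)-F^*(\alpha,h')\le\tfrac12(h_0-h')\cdot Q'-\alpha\Psi(Q').$$
Move $(\alpha,h')$ linearly toward $(0,h_0)$, keeping $h$ fixed. By Step 1 and the joint convexity of $F^*$, the objective increases at rate at least
$$\alpha(\delta+\Psi(Q')-\Psi(Q))\ge\alpha(\delta-C\nu).$$
This is a contradiction for small $\nu$. So the maximum occurs at $\alpha=0$, where it is at most $C\nu$. Letting $\nu\to0$ and then $\delta\to0$ gives $F\le F^*$. Thus $F_p\to F^*$.

*Step 5: conclusion.* Take $\alpha=1/\eta$ and $h=0$. The matrix $Q^t$ is the maximizer defining $F^*(\alpha,tI)$. Its limit as $t\downarrow0$ maximizes $\Phi$ and, by Step 2, dominates every other maximizer. Outside a countable set of $\alpha$, the convex function $F^*(\cdot,0)$ is differentiable, so all maximizers have the same value of $\Psi$. Since $\Psi$ is strictly increasing, the maximizer is then unique.

Assume uniqueness. Jensen's inequality gives $Q_j\preceq\mathbb E[Q_j(tI)\mid\mathcal F_j]$. By Step 1, every limit law of $Q_j$ is therefore supported on $\{Q\preceq Q_*\}$. The increments converge to $\partial_\alpha F^*(\alpha,0)=\Psi(Q_*)$, so $\mathbb E\Psi(Q_j)\to\Psi(Q_*)$. Strict monotonicity finishes the proof. ∎

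## C Fluctuations of the score under the posterior

In this section $s$ denotes a fixed scalar combination of the scores. Put
$$X_n(\theta)=\frac{S_n(\theta)-\hat S_n}{\sqrt n},\qquad \sigma^2=\mathbb E_{Q_*}(s-\bar s)^2-B_s\cdot\mathcal H^{-1}B_s.$$

**Proposition C.1 (Posterior central limit theorem).** For every real $t$, $\langle e^{\mathrm itX_n}\rangle_n\to e^{-t^2\sigma^2/2}$ in $L^1$.

In Sections C.1 and C.2, we write $n$ for a good index $j$ from Lemma A.5. By Proposition B.1, $Q_n\to Q_*$ in probability. Set $\psi=\chi_ne^{\mathrm itX_n}$. All errors below are uniform for bounded $t$.

### C.1 Removing one sample

Let $g\in\mathcal P$. Let $w(Q,m)$ be affine in $m\in\mathbb R^r$, with coefficients that are uniformly bounded and Lipschitz in $Q$ and supported in a fixed compact subset of $\{0\prec Q\prec I\}$. Put
$$F_i(\theta)=w(Q_n,M_n^\top x_i)\,g(\theta^\top x_i,\tilde y_i).$$
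Inside $\mathbb E_Q$, the symbol $w$ means $w(Q,\bar z)$, a function of $(\omega,\tilde y)$.

**Lemma C.2.** We have
$$\frac1n\sum_i\mathbb E\langle F_i\psi\rangle_n=\mathbb E\langle\mathbb E_{Q_n}[wg]\,\psi\rangle_n+o(1),\tag{13}$$
$$\frac1{\sqrt n}\sum_i\mathbb E\langle F_i;\psi\rangle_n=\mathbb E\big\langle\big(\mathrm it\,\mathcal C(Q_n)+\sqrt n\,\mathcal K(Q_n)\cdot A_n\big)\psi\big\rangle_n+o(1),\tag{14}$$
where
$$\mathcal C(Q)=\mathbb E_Q[wg(s-\bar s)],\qquad \mathcal K(Q)\cdot A=\mathbb E_Q[\nabla w^\top A(\nabla\bar g+\bar gf)-\nabla(w\bar g)^\top Af].$$

*Proof.* By exchangeability it suffices to study $i=n$. Write $Y=\tilde O(n^{-a})$ if all moments of $Y$ are bounded and $\|Y\|_{L^2}\le n^{-a+o(1)}$. By Hölder's inequality and interpolation, this property is preserved under multiplication by variables with all moments bounded. A product of $\tilde O(n^{-1/2})$ and $\tilde O(n^{-1/4})$ has expectation $o(n^{-1/2})$.

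Given $\mathcal F_{n-1}$, the last sample has density $\Lambda=\langle L\rangle_{n-1}$ with respect to $P_0$, and $\langle\cdot\rangle_n=\langle\cdot\,L\rangle_{n-1}/\Lambda$. Evaluate channel functions at $Q=Q_{n-1}$ and $\omega=M_{n-1}^\top x_n$. By Jensen's inequality, $\Lambda^{\pm1}$ and $Z^{\pm1}$ have all $P_0$-moments bounded. Set
$$e(\theta)=\exp\big(\mathrm it(S_{n-1}(\theta)-\hat S_{n-1})/\sqrt n\big),\qquad \tilde e=e-\langle e\rangle_{n-1}.$$
Lemmas A.4 and A.5 give, for every $g\in\mathcal P$,
$$\langle g\rangle_n-\bar g=\tilde O(n^{-1/2}),\qquad \langle g\tilde e\rangle_n=\tilde O(n^{-1/4}).\tag{15}$$
In particular, $w_n:=w(Q_n,M_n^\top x_n)$ equals $w+\tilde O(n^{-1/2})$. Also,
$$\psi=\chi'\,e\,\exp(\mathrm its/\sqrt n),\qquad \chi'=\chi_n\exp\big(-\mathrm it(\hat S_n-\hat S_{n-1})/\sqrt n\big)=\chi_{n-1}+\tilde O(n^{-1/2}).$$
It follows that $\langle F_n\psi\rangle_n=\chi_{n-1}\langle e\rangle_{n-1}w\bar g+o_{L^1}(1)$. Integrating over the last sample, with $\Lambda$ replaced by $Z$, proves (13).

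For (14), expand the exponential:
$$\sqrt n\,\langle F_n;\psi\rangle_n=w_n\chi'\big(\mathrm it\langle g;se\rangle_n+\sqrt n\,\langle g;\tilde e\rangle_n\big)+o_{L^1}(1).$$
By the preceding argument, the first term gives the term containing $\mathcal C$.

In the second term, (15) lets us replace $w_n$, $\chi'$ and $\langle g\rangle_n$ by $w$, $\chi_{n-1}$ and $\bar g$. Up to $o(1)$, its expectation is
$$\sqrt n\,\mathbb E\big[\chi_{n-1}\tilde e(\Theta)\,w\,(g-\bar g)\big].$$
Given $(\Theta,\mathcal F_{n-1})$, the mean of $w(g-\bar g)$ is $\mathbb E_0[w(g-\bar g)L]$. Here $(\omega,z)$ is Gaussian, with covariances $Q$ and $I$ and cross-covariance $Q+A$, where $A=A_{n-1}(\Theta)$.

As a function of $A$, this mean vanishes at $0$ and has bounded second derivatives. Its derivative in $A_{ab}$ is $\mathbb E_0\,\partial_{\omega_a}\partial_{z_b}[w(g-\bar g)L]$. At $A=0$, averaging over $z-\omega$ turns $\nabla(gL)$ into $Z(\nabla\bar g+\bar gf)$ and $\nabla L$ into $Zf$. The mean is therefore $\mathcal K(Q)\cdot A+O(|A|^2)$. Since $\sqrt nN^{-5/8}\to0$, we are left with
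$$\sqrt n\,\mathbb E\big[\chi_{n-1}\,\tilde e(\Theta)\,\mathcal K(Q_{n-1})\cdot A_{n-1}(\Theta)\big].$$

It remains to restore the index $n$. With $W=M_n-M_{n-1}=\tilde O(n^{-1/2})$,
$$A_n-A_{n-1}=W^\top(\Theta-M_n)-M_{n-1}^\top W.$$
The first term has $L^1$ norm $\lesssim\mathbb E[|W|\kappa_n^{1/2}]=o(n^{-1/2})$. The second is $\mathcal F_n$-measurable, so it is paired with $\langle\tilde e\rangle_n=\tilde O(n^{-1/4})$ and is also negligible. We may thus use $A_n$.

Since $\langle A_n\rangle_n=0$, we may then replace $\tilde e$ by $e$. Finally, $A_n=\tilde O(n^{-1/4})$ and $\mathcal K$ is Lipschitz, so $\chi_{n-1}e\,\mathcal K(Q_{n-1})$ can be replaced by $\psi\,\mathcal K(Q_n)$. ∎

### C.2 Closing the equation

Let $\rho$ be a smooth cutoff that equals $1$ near $Q_*$ and has small support, and let $B(Q)=\mathbb E_Q[\nabla\bar s\,f^\top]$. Applying (14) with $w=\rho$ and $g=s$ gives
$$\mathbb E\langle X_n\psi\rangle_n=\mathrm it\,\mathbb E_{Q_*}(s-\bar s)^2\;\mathbb E\langle\psi\rangle_n-\sqrt n\,\mathbb E\big\langle\big(\rho(Q_n)B(Q_n)\cdot A_n\big)\psi\big\rangle_n+o(1).\tag{16}$$
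Here we used $Q_n\to Q_*$ and the $L^2$-boundedness of $X_n$. We have not shown that $\sqrt nA_n$ is tight. Instead, a second identity will cancel the last term exactly.

For a fixed $v\in\mathbb R^{p\times r}$, consider the vector field $(v\theta^\top-\theta v^\top)\theta$ on frames. It equals $\sum_{a<b}(v\theta^\top-\theta v^\top)_{ab}\mathcal L_{ab}$, where $\mathcal L_{ab}$ generates rotation in the $(a,b)$ plane and preserves $d\theta$. Its divergence is therefore
$$\sum_{a<b}\mathcal L_{ab}(v\theta^\top-\theta v^\top)_{ab}=-(p-1)\,v\cdot\theta.$$

Take $v=M_nU$, where $U=U(Q_n)$ is a bounded Lipschitz function supported in $\operatorname{supp}\rho$. Along this field, $z_i=\theta^\top x_i$ has velocity
$$Y_i=U^\top M_n^\top x_i-(Q_n+A_n^\top)Uz_i.$$
Put $G=\sum_i\nabla\ell(z_i,\tilde y_i)^\top Y_i-(p-1)U\cdot(Q_n+A_n)$. Integration by parts under the posterior gives $\langle G\rangle_n=0$ and
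$$\frac1{\sqrt n}\langle G;\psi\rangle_n+\frac{\mathrm it}n\sum_i\langle\nabla s(z_i,\tilde y_i)^\top Y_i\,\psi\rangle_n=0.\tag{17}$$

Let $J=\mathbb E[z\nabla\ell^\top]=\mathbb E_0\nabla^2L$. This equals $\mathbb E_Q[H+ff^\top]$ for every $Q$. Under $\mathbb E\langle\cdot\rangle_n$ the pairs $(z_i,\tilde y_i)$ are i.i.d., so $\sum_iz_i\nabla\ell(z_i,\tilde y_i)^\top=nJ+O_{L^2}(\sqrt n)$. Since $A_n\to0$ in $L^2$, the terms of $G$ that contain $A_n$ sum to
$$-(nUJ+(p-1)U)\cdot A_n+o_{L^1}(\sqrt n).$$

The rest of the sum in $G$ is covered by (14), with channel function $G_U$. The Jacobian of $\bar z$ is $I+VH$, so its coefficient is
$$\mathcal K(Q)\cdot A=\mathbb E_Q\big[\operatorname{Tr}(U^\top(I+VH)A(H+ff^\top))-\nabla\bar G_U^\top Af\big].$$
The identity matrix in $I+VH$ contributes $UJ\cdot A$, which cancels the term in $J$ above.

In the second sum of (17), the terms containing $A_n$ are negligible, and (13) applies to the rest. Altogether,
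$$\mathbb E\Big\langle\Big(\mathrm it\,\mathcal R_{Q_n}(U)+\sqrt n\,\mathcal M^{(n)}_{Q_n}(U)\cdot A_n\Big)\psi\Big\rangle_n=o(1),\tag{18}$$
where $\mathcal M^{(n)}$ is $\mathcal M$ with $(p-1)/n$ in place of $\eta$.

By Lemmas A.2 and A.3, $\mathcal M_{Q_*}$ is invertible. If $\operatorname{supp}\rho$ is small and $n$ is large, we may therefore choose the uniformly Lipschitz function
$$U(Q)=-\rho(Q)\,(\mathcal M_Q^{(n)})^{-1}B(Q).$$
Lemma A.3 gives $\mathcal R_{Q_n}(U)\to B_s\cdot\mathcal H^{-1}B_s$ in probability. Subtracting (18) from (16) cancels the terms in $A_n$ and leaves
$$\mathbb E\langle X_n\psi\rangle_n=\mathrm it\sigma^2\,\mathbb E\langle\psi\rangle_n+o(1).$$
Thus $\varphi(t)=\mathbb E\langle\psi\rangle_n$ satisfies $\varphi'=-t\sigma^2\varphi+o(1)$. Solving this equation and using exchangeability, at every good index $j$ we obtain
$$\mathbb E[\chi e^{\mathrm itX_j(\Theta)}]=e^{-t^2\sigma^2/2}\,\mathbb E\chi+o(1).\tag{19}$$

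### C.3 Proof of Proposition C.1

An index that is good for some $\chi$ is also good for $\chi=1$. The variables $X_j(\Theta)$ have bounded fourth moments. So (19) gives $\mathbb EX_j(\Theta)^2\to\sigma^2$ along good indices, and hence $\mathbb E\hat S_j^2/j\to\mathbb Es^2-\sigma^2$.

Now take any $n$ and any $\mathcal F_n$-measurable $\chi$ with $|\chi|\le1$. Lemma A.5 provides a good index $j'\in(n-2N,n]$ and an index $j\in(n,n+2N]$ that is good for $\chi$. Since $\hat S$ is a martingale,
$$\mathbb E(\hat S_j-\hat S_n)^2\le\mathbb E\hat S_j^2-\mathbb E\hat S_{j'}^2=o(n).$$
Also $\mathbb E(S_j(\Theta)-S_n(\Theta))^2=O(N)$. Thus $X_j(\Theta)-X_n(\Theta)\to0$ in $L^2$, and (19) holds with $X_n$ in place of $X_j$. To conclude, choose $\chi$ to be the conjugate phase of $\langle e^{\mathrm itX_n}\rangle_n-e^{-t^2\sigma^2/2}$. ∎

## D Proofs of the main results

### D.1 Proof of Theorem 4.2

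Lemma A.2 gives the invertibility and positivity statements. Let $\mathcal I_0=\mathbb E[ss^\top]$, and apply Proposition C.1 to every linear combination of the scores. The posterior law of the vector $X_n$ then converges in probability to $\mathcal N(0,\mathcal I_0-\mathcal I)$.

By the ordinary central limit theorem, $\Delta_n+X_n(\Theta)=S_n(\Theta)/\sqrt n\xrightarrow{\mathcal D}\mathcal N(0,\mathcal I_0)$. Since $\Delta_n$ is $\mathcal F_n$-measurable, comparing characteristic functions gives $\Delta_n\xrightarrow{\mathcal D}\mathcal N(0,\mathcal I)$.

Let $\lambda_n(\theta)=\sum_i(\ell_{\vartheta_n}-\ell_\vartheta)(\theta^\top x_i,\tilde y_i)$, and let $S_n'$ be $S_n$ evaluated at $\vartheta_n$. Then
$$\frac{\mathcal Z_n(\vartheta_n)}{\mathcal Z_n(\vartheta)}=\langle e^{\lambda_n}\rangle_n,\qquad \hat S_n(\vartheta_n)=\frac{\langle S_n'e^{\lambda_n}\rangle_n}{\langle e^{\lambda_n}\rangle_n}.$$
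Under $\mathbb E\langle\cdot\rangle_n$, both $\lambda_n$ and $S_n'$ are sums of i.i.d. terms. Taylor expansion gives
$$\lambda_n=v^\top(\Delta_n+X_n)-\tfrac12v^\top\mathcal I_0v+o_P(1),\qquad S_n'/\sqrt n=\Delta_n+X_n-\mathcal I_0v+o_P(1).$$
By Assumption 4.1(2), $\mathbb E\langle e^{2\lambda_n}\rangle_n=(1+O(1/n))^n$ is bounded, and $S_n'/\sqrt n$ is bounded in $L^4$. Both integrands are therefore uniformly integrable. Integrating $X_n$ against its Gaussian limit yields (3). ∎

### D.2 Proof of Theorem 4.3

*Lower bound.* The supremum over $\Theta$ is at least the average over $\Theta$. Part (a) follows from (3) and Lemma 3.4.

*Attainment.* The function $\Phi$ is jointly continuous in $(\vartheta,Q)$ and has a unique maximizer at $\vartheta$. So $\mathcal I(\cdot)$ is continuous at $\vartheta$.

With probability arbitrarily close to one, $\tilde\vartheta$ belongs to a deterministic set of boundedly many grid points within $O(n^{-1/2})$ of $\vartheta$. Applying (3) to each of them gives
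$$\sqrt n(\hat\vartheta-\vartheta)=\mathcal I^{-1}\Delta_n+o_P(1).$$
Le Cam's third lemma gives the limit in (b) under $P_{\vartheta_n}$ whenever $\sqrt n(\vartheta_n-\vartheta)$ converges. Compactness gives uniformity in $\vartheta'$, and rotation invariance gives uniformity in $\Theta$.

*Positivity for mixtures.* Suppose that $v^\top s=s_\Omega$, and let a dot denote differentiation along $v$. Multiply the identity by $L$. Since the $u_a$ are distinct, the functions $e^{u_a^\top z}$ and $z_be^{u_a^\top z}$ are linearly independent. Comparing coefficients gives $\dot u_a=\Omega^\top u_a$, and then $\dot\pi=\dot T=0$. The Gram matrix of the $u_a$ also has zero derivative, so $v=0$ by Definition 3.1.

*A pilot for mixtures.* Split the sample into halves. Let $\bar X,\bar X'\in\mathbb R^{p\times k}$ contain the averages of the features within each noisy class, in the two halves. In probability, $\bar X^\top\bar X$ converges to a positive definite matrix, and $\bar X^\top\mu_a\to(m_c^\top u_a)_c$. These last limits are distinct because the $m_c$ span $\mathbb R^r$.

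Put $W=\bar X(\bar X^\top\bar X)^{-1/2}$. Given the first half, the pairs $(W^\top x_i,\tilde y_i)$ in the second half are i.i.d. from a Gaussian mixture in $\mathbb R^k$. It has identity covariance, weights $\pi_aT_{ac}$, and centers converging to distinct limits.

Fit the weights and centers by minimum distance, to within $n^{-1/2}$, using the functions
$$\xi\mapsto\mathbb E[e^{\mathrm i\xi^\top W^\top x}\mathbf 1\{\tilde y=c\}],\qquad c\in[k],$$
in $L^2(\mathcal N(0,I_k))$. The empirical functions, and hence the fitted ones, are within $O_P(n^{-1/2})$ of the truth. So the fitted mixing measures converge weakly, and the parameters are consistent up to a permutation. Maximizing the trace of the fitted $T$ selects the right permutation. By the same linear independence as above, the parametrization has injective derivative at the limit. The error in $(\pi,T)$ is therefore $O_P(n^{-1/2})$.

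Finally, $(\bar X^\top\bar X')_{cc'}=m_c^\top m_{c'}+O_P(n^{-1/2})$, and $m_c=\sum_a\mathbb P(y=a\mid\tilde y=c)u_a$. The matrix of these conditional probabilities is invertible, so we obtain $(u_a^\top u_b)_{a,b}$ at the same rate. Choose $\tilde\vartheta$ whose image under the embedding is nearest to these estimates, to within $n^{-1/2}$, and round it. The construction uses only labels and inner products of features, so it is rotation invariant. ∎

## E The binary model

*Proof of Corollary 5.1.* This is a mixture family with $r=1$, and
$$Z(\omega,c)=2e^{-b^2q/2}\sum_{a=\pm1}\mathbb P(y=a,\tilde y=c)\,e^{ab\omega}.$$
Hence $f=b\tau$ and $H=b^2(1-\tau^2)$. Differentiating $\log Z$ in $\vartheta$ at fixed $q$ gives the stated $\bar s$, and (9) gives the denominator.

It remains to prove uniqueness. Let $\gamma=b^2q$ and $\phi(\gamma)=\mathbb E\tau^2$. By (7), $\phi'=\mathbb E(1-\tau^2)^2\le1-\phi$. Comparison with the best linear estimator of $y$ from $\omega$ gives $1-\phi\le1/(1+\gamma)$. Thus $\gamma\phi'\le\phi$, so $\phi(\gamma)/\gamma$ is nonincreasing. Equation (8) reads $b^4\phi(\gamma)/\gamma=\eta/(1-q)$, and its right side is strictly increasing. It therefore has at most one root in $(0,1)$, and Lemma A.1 supplies one. ∎

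*Proof of Remark 5.2.* Use the parameters $\beta_1=(1-2\varepsilon)b$ and $\beta_2=b^2$. Since $\omega$ has size $\sqrt q$,
$$Z=1+\beta_1c\,\omega+\tfrac12\beta_2(\omega^2-q)+O(q^{3/2})$$
in every finite moment, and this expansion may be differentiated in $\beta$. As $\eta\to\infty$, (8) gives $q\sim\beta_1^2/\eta$, and
$$\mathbb E\bar s_1^2\sim q,\quad \mathbb E\bar s_2^2\sim q^2/2,\quad \mathbb E\bar s_1\bar s_2=O(q^2),\quad B_{s_1}\to\beta_1,\quad B_{s_2}=O(q),\quad \mathcal H\sim\eta.$$
Therefore $\mathcal I_{11}\sim2q$, $\mathcal I_{22}\sim q^2/2$ and $\mathcal I_{12}=O(q^2)$. Applying the delta method to $\varepsilon=(1-\beta_1/\sqrt{\beta_2})/2$, with $\beta_2$ known or unknown, gives the two variances. ∎
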